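# The network maintenance problem with uncapacitated repair: long-run throughput is undecidable on four nodes with parallel arcs

Claude

*Autonomous unpublished manuscript*

**Abstract:** In the network maintenance problem, arcs wear out in proportion to the flow they carry and must be shut down for repair. The repairs are to be timed so that the throughput is as large as possible. For a single arc with uncapacitated repair, Charkhgard, Kalinowski and Waterer showed that the optimal value can be computed in polynomial time. We determine how far this extends as the number of nodes grows. We assume one origin-destination pair, continuous flows, no limit on simultaneous repairs and binary encoded data, and we allow parallel arcs.

Our main result concerns one fixed series-parallel digraph with four nodes, for which only numerical data form the input. On this digraph, deciding whether a given throughput can be reached over a finite horizon is NEXP-complete. This rules out a polynomial time algorithm without any unproved complexity assumption. Deciding whether a given average throughput can be sustained in the long run is undecidable. For some data, no eventually periodic repair plan is optimal.

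Four nodes is the exact threshold. With two nodes both problems are polynomial. With three nodes an eventually periodic optimal schedule always exists, and a recent theorem on pinwheel scheduling lets us show that both problems are PSPACE-complete.

**Keywords:** *Network maintenance, scheduling, periodic schedules, computational complexity, undecidability*

## 1 INTRODUCTION

The network maintenance problem of Charkhgard et al. (2017) models infrastructure that deteriorates through use. Charkhgard et al. (2019) solve the case of a single arc that can be fully restored in one period. They show that an optimal schedule can be assembled from two kinds of repair cycle, and they obtain an integer program with five variables. Their stated hope is that this case will help with more general variants. Three questions follow. Is the problem polynomial on every fixed digraph? Can the sustainable throughput of a network be determined exactly? Is it always attained by a periodic repair plan? We show that all three answers are negative.

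A network $N$ consists of a loopless digraph $(V,A)$, possibly with parallel arcs, an origin $o$ without incoming arcs and a destination $d$ without outgoing arcs. Arc $a$ has a flow capacity $u_a>0$, a maximum inventory $C_a>0$ and an initial inventory $\sigma_a\in[0,C_a]$, all rational. The inventory is the amount of flow that the arc can still carry before it needs repair. Intervals of periods or indices are always intervals of integers.

For $t\in[T]=\{1,\dots,T\}$, let $\theta_{at}$ be the flow, $s_{at}$ the inventory, $x_{at}$ the amount of repair and $y_{at}$ the repair indicator of arc $a$. The problem is

$$
\begin{aligned}
\text{Maximise }\ &\sum_{t\in[T]}\ \sum_{a\text{ leaves }o}\theta_{at} && &&(1)\\
\text{subject to: }\ &\sum_{a\text{ enters }v}\theta_{at}=\sum_{a\text{ leaves }v}\theta_{at} && v\in V\setminus\{o,d\},\ t\in[T], &&(2)\\
&0\le\theta_{at}\le u_a(1-y_{at}) && a\in A,\ t\in[T], &&(3)\\
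&s_{at}=s_{a,t-1}-\theta_{at}+x_{at} && a\in A,\ t\in[T], &&(4)\\
&0\le x_{at}\le C_ay_{at} && a\in A,\ t\in[T], &&(5)\\
&0\le s_{at}\le C_a,\quad s_{a0}=\sigma_a && a\in A,\ t\in[T], &&(6)\\
&y_{at}\in\{0,1\} && a\in A,\ t\in[T]. &&(7)
\end{aligned}
$$

Constraints (3)–(7) impose the single-arc model on every arc. The arcs interact only through flow conservation (2). In particular, maintenance resources are unlimited.

Let $f(N,T)$ be the optimal value, and let $\lambda(N)=\lim_{T\to\infty}f(N,T)/T$ be the *long-run throughput*. The *finite horizon problem* asks whether $f(N,T)\ge K$, and the *long-run problem* asks whether $\lambda(N)\ge K$. All numbers, including $T$ and the rational threshold $K$, are encoded in binary.

**Theorem 1.** *There is a fixed series-parallel digraph $G$ with nodes $o,v,w,d$, all of whose arcs have the form $ov$, $vw$, $wd$ or $vd$, such that the following hold for networks with digraph $G$.*

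*(a) The finite horizon problem is NEXP-complete.*

*(b) The long-run problem is undecidable.*

*(c) For some such network $N$, no schedule with eventually periodic repairs has average throughput $\lambda(N)$.*

Since NP $\ne$ NEXP (Seiferas et al., 1978), part (a) unconditionally excludes a polynomial time algorithm. It also excludes any mixed integer linear formulation of $f(N,T)$ that can be written down in polynomial time.

With two nodes the arcs are independent, so the single-arc solution applies. The following theorem covers the remaining case.

**Theorem 2.** *For networks with three nodes and arbitrarily many parallel arcs, both problems are PSPACE-complete, and $\lambda(N)$ is attained by an eventually periodic schedule.*

Boland et al. (2014a, 2014b) maximise flow subject to a given list of arc maintenance jobs, so the need for maintenance does not depend on the flow. Problems with recurring tasks are closer to ours. Orlin (1981) proves PSPACE-completeness for periodic versions of NP-complete problems. Klaška et al. (2023) study a PSPACE-hard maintenance model that always has a periodic optimum, and Fotakis et al. (2026) prove that pinwheel scheduling is PSPACE-complete. These problems have finitely many states and are decidable. Two features of our construction have counterparts in the proof of Fotakis et al.: storage in two alternating banks, and a calendar that is enforced up to reflection.

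Undecidability is familiar for piecewise affine dynamical systems. The encoding of a tape by real numbers is due to Moore (1990) and Koiran et al. (1994), and Blondel et al. (2001) combine it with a theorem of Hooper (1966). Our Lemma 2 is a variant of these arguments. Such systems come with programmable guards and linear maps, whereas our network has only capacities, wear and two conservation equations per period. The main work is to show that these suffice.

Section 2 introduces perfect schedules, in which every arc performs as well as it could in isolation. Section 3 proves Theorem 2. Section 4 encodes computations in systems of inequalities of a special shape, and Section 5 realises these systems on four nodes. Section 6 lists open questions.

## 2 PERFECT SCHEDULES

Extra inventory never hurts, so we assume that every repair restores the inventory to $C_a$. The repairs of an arc divide the remaining periods into possibly empty intervals, called *windows*. A *schedule* consists of repair periods and flows satisfying (2) and (3), such that arc $a$ carries at most $\sigma_a$ in its first window and at most $C_a$ in every other window. We also consider schedules indexed by $\mathbb Z$, which have no initial condition.

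Let $g(T)$ be the value of $f(N,T)$ when $\sigma_a=C_a$ for all $a$. Then $g$ is subadditive and $g(T-1)\le f(N,T)\le g(T)$. Moreover, a schedule can be repeated after one period in which all arcs are repaired. This gives the following.

**Observation 1.** *The limit $\lambda(N)$ exists and equals $\inf_T g(T)/T$. For every $T$,*

$$\frac{g(T)}{T+1}\le\lambda(N)\le\frac{g(T)}{T}.\tag{8}$$

**Definition 1.** A *cycle* of an arc is a window together with the repair that follows it. The *rate* of arc $a$ is $\lambda_a=\max_{j\ge1}\min\{ju_a,C_a\}/(j+1)$. The *loss* of a cycle is $\lambda_a$ times its length, minus the flow it carries. Losses are nonnegative, and a cycle with loss zero is *perfect*. A schedule on $\mathbb Z$ is *perfect* if, for every arc, it splits into perfect cycles.

We use two kinds of arc.

- A *regular arc* with *period* $P\ge2$ and *slack* $\delta_a$ has $C_a=(P-1)u_a-\delta_a$, where $0\le\delta_a<u_a/(P-1)$. It is *rigid* if $\delta_a=0$.
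- A *switch* of *size* $\omega$ has $u_a=2\omega$ and $C_a=3\omega$. For such an arc the two repair cycles of Charkhgard et al. (2019) are equally good.

The *shortfall* of an arc in a period without repair is $u_a-\theta_{at}$. Comparing the terms in the definition of $\lambda_a$ gives the next observation.

**Observation 2.** *A cycle of a regular arc is perfect if and only if it has length $P$ and total shortfall $\delta_a$. A cycle of a switch is perfect if and only if it has length 2 and carries $2\omega$, or has length 3 and carries $3\omega$.*

We refer to the sets of arcs of the forms $ov$, $vw$, $wd$ and $vd$ as *bundles*.

**Lemma 1.** *Suppose that $N$ consists of these four bundles, and that the rates $\lambda_a$ form an $o$–$d$ flow of value $\Lambda$. Then $\lambda(N)\le\Lambda$, with equality if and only if $N$ has a perfect schedule.*

*Proof.* Take a schedule of value $g(T)$ and repair all arcs in period $T+1$. In each of the cuts $ov$, $vd\cup vw$ and $vd\cup wd$, the total loss is $\Lambda(T+1)-g(T)\ge0$. Hence $\lambda(N)\le\Lambda$. A perfect schedule clearly gives equality.

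Conversely, let $\lambda(N)=\Lambda$. By (8), the total loss of all arcs is at most $3\Lambda$. In particular, cycle lengths are bounded independently of $T$. For $T=n^2$, divide the horizon into $n$ intervals of length $n$. For one of these intervals, the cycles meeting it have total loss $O(1/n)$. Translate it so that it is centred at 0. Along a subsequence, the repairs and flows converge in every period, and the limit is a perfect schedule. $\square$

## 3 NETWORKS WITH THREE NODES

The lower bound in Theorem 2 uses the following result of Fotakis et al. (2026).

**Theorem 3.** *Given positive integers $p_1,\dots,p_n$ in binary, it is PSPACE-complete to decide whether some infinite sequence over $[n]$ contains each $i$ in every $p_i$ consecutive positions.*

*Proof of Theorem 2.* Let $v$ be the third node, and scale the data to integers. Arcs $od$ are independent of the others and have integral optimal flows. Once the repairs are fixed, the remaining problem is a maximum flow problem, constructed as follows.

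- A source is joined to one node for each window of an arc $ov$, and one node for each window of an arc $vd$ is joined to a sink. The capacity is the inventory at the start of the window.
- For every period $t$ there is a node $(v,t)$. It has arcs of capacity $u_a$ from the $ov$ windows containing $t$ and to the $vd$ windows containing $t$.

So there is an integral optimal solution.

Consider the finite digraph whose nodes are the integer inventory vectors and whose arcs are the possible decisions in one period, weighted by throughput. Then $f(N,T)$ is the maximum weight of a walk of length $T$ from $\sigma$, and $\lambda(N)$ is the maximum mean weight of a directed cycle. This gives an eventually periodic optimal schedule. Walks and simple cycles of exponential length can be guessed step by step, so both problems lie in NPSPACE $=$ PSPACE.

For hardness, take an instance of Theorem 3. We may assume $n\ge2$ and $p_i\ge2$ for all $i$. Put $T=\prod_ip_i$. Use $n$ arcs $vd$ with $u=1$ and $C=\sigma=p_i-1$, and one arc $ov$ with $u=n-1$ and $C=\sigma=(n-1)nT$.

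If the required sequence exists, repair the arcs $vd$ in that order. This gives $f(N,T)=(n-1)T$ and
$$\lambda(N)\ge\frac{(n-1)nT}{nT+1}>n-1-\frac1T .$$

Conversely, suppose $f(N,T)=(n-1)T$. In an integral optimal solution, exactly one arc $vd$ is idle in each period, and we may assume that it is repaired. Two of the $T+1$ inventory vectors of these arcs coincide. Repeating the repairs between them gives the required sequence.

Hence, if there is no such sequence, then $f(N,T)\le(n-1)T-1$, and $\lambda(N)\le n-1-1/T$ by (8). $\square$

## 4 LINKED SYSTEMS

We start from the following result of Hooper (1966).

**Theorem 4.** *It is undecidable whether a given Turing machine is immortal, that is, whether it runs forever from some state and some arbitrary, possibly infinite, tape content.*

A *recurrence* is a system

$$Bz_{n-1}+B'z_n\ge b,\qquad z_{n,j}\in\{0,1\}\quad(j\in J_0),\tag{9}$$

in vectors $z_n\in\mathbb R^k$, where $B,B'$ are integer matrices and the inequalities confine both vectors to $[0,1]^k$. A *run* is a sequence satisfying (9). By compactness, there is a run indexed by $\mathbb Z$ if and only if there are arbitrarily long finite runs.

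**Lemma 2.** *There are fixed $k,B,B',J_0$ and a fixed rational affine map $(\mu,\varepsilon)\mapsto b$ on $[0,1]^2$ with the following properties.*

*(a) From a Turing machine one can compute rational $\mu,\varepsilon$ such that (9) has a run on $\mathbb Z$ if and only if the machine is immortal.*

*(b) For every language in NEXP, one can compute in polynomial time from an input string rational $\mu,\varepsilon$ and an integer $L$ such that the following holds. If the string is in the language, then (9) has a run on $\mathbb Z$. Otherwise it has no run with $L$ terms.*

*Proof.* Consider variables $\phi_1,\phi_2,q,\chi\in[0,1]$ and the following thirteen instructions:

- *push*, $\phi_i\leftarrow(\phi_i+2j)/3$, and *pop*, $\phi_i\leftarrow3\phi_i-2j$, for $i\in\{1,2\}$ and $j\in\{0,1\}$;
- $q\leftarrow q+\varepsilon$, $q\leftarrow q-\varepsilon$, and the test $q=0$;
- $\chi\leftarrow\chi+\varepsilon$, and *clear*, $(\phi_1,\phi_2,\chi)\leftarrow(0,0,0)$.

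An instruction fails if its test is false or a variable leaves $[0,1]$. At most one bit $j$ can be popped from any number. So each $\phi_i$ determines a finite or infinite sequence of bits, on which push and pop act as on a stack. Every infinite sequence occurs in this way.

A *program* is a finite set of words over the instructions. An *execution* is a sequence of its words that can be carried out in turn, from some initial values, without failure.

Given a one-tape Turing machine, encode its symbols by bit strings of equal length, with the blank encoded by zeros. Let $\phi_1$ hold the tape to the left of the head, let $\phi_2$ hold the rest, and represent state $i$ by $q=i\varepsilon$. A transition from state $i$ to state $i'$ becomes a word that decrements $q$ exactly $i$ times, tests $q=0$, increments $q$ exactly $i'$ times, and then pops and pushes the appropriate symbols. A left move needs one word for each possible left neighbour.

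If $1/\varepsilon$ is at least the length of every word, computations give executions. Conversely, every execution gives a computation. Its initial tape is obtained by decoding the initial stacks as far as possible and filling up with blanks. Thus the program has an infinite execution if and only if the machine is immortal.

For (b), use a nondeterministic machine for the language, and take $1/\varepsilon$ at least as large as its exponential time bound. Append $\chi\leftarrow\chi+\varepsilon$ to every transition word. Add one more word that checks for the accepting state, clears, pushes the input and sets the initial state. If the input is accepted, there is an infinite execution. Otherwise the added word occurs at most once in any execution, so executions have at most $2/\varepsilon+1$ words.

It remains to interpret all programs by one recurrence. Write the program as a string $\#w_1\#\cdots\#w_m\#$. Encode its fourteen possible symbols by the digits $2,4,\dots,28$, and let $\mu\in[0,1]$ have this string as its expansion in base 29. Take $1/\varepsilon$ to be an integer that is also at least the length of the string.

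Add variables $\psi,\tau\in[0,1]$ and a binary mode, *skip* or *execute*. To *read* the symbol with digit $j$ means to perform $\psi\leftarrow29\psi-j$. At most one symbol can be read from any value of $\psi$. The following steps are allowed.

- In skip mode, read a symbol. If it is $\#$, the mode may change to execute.
- In execute mode, read an instruction and perform it.
- In execute mode, read $\#$ and *restart*: set $\psi\leftarrow\mu$ and $\tau\leftarrow0$, and enter skip mode.

Every step other than a restart also performs $\tau\leftarrow\tau+\varepsilon$. Hence any $1/\varepsilon+1$ consecutive steps contain a restart. Exactly one word of the program is performed between consecutive restarts, and any word may be chosen. So infinite sequences of steps exist if and only if infinite executions do. In the negative case of (b), there are fewer than $10/\varepsilon^2$ steps.

There are finitely many types of step. Each is described by linear equations with fixed integer coefficients and with right-hand sides affine in $(\mu,\varepsilon)$. As all variables are bounded, the choice of a type can be modelled by binary variables and fixed big-$M$ coefficients. This gives (9). $\square$

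We next rewrite (9) in a form suited to windows. A *link* is a nonempty interval $(p,p']$. A family of links is *nested* if, for any two members, either one contains the other or they are disjoint with at least one integer between them.

**Definition 2.** A *linked system* has a block length $M$, a period $H$ divisible by $M$, and the following $H$-periodic data:

- two nested families $\mathcal L_1,\mathcal L_2$ of links of bounded length;
- a set $S\subsetneq\mathbb Z$ that meets every *block* $(mM,(m+1)M]$;
- a set $J\subseteq M\mathbb Z\setminus H\mathbb Z$, and rational numbers $c_p$ for $p\in\mathbb Z$.

A *solution* consists of reals $X_p$ and bits $\beta_p$, with $\beta_p=0$ for $p\notin J$, such that, writing $Y_p=X_p-c_p-\beta_p$,

$$X_{p'}\le X_p\qquad\text{for all }(p,p']\in\mathcal L_1\cup\mathcal L_2,\tag{10}$$

$$\sum_{p\in S\cap(mM,(m+1)M]}(Y_p-Y_{p-1})\ge0\qquad\text{for all }m,\tag{11}$$

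$$X_{(n+1)H}\ge X_{nH}\qquad\text{for all }n.\tag{12}$$

A solution *on an interval* has to satisfy only the constraints located in that interval. A solution on $\mathbb Z$ is *exact* if (10) and (12) hold with equality, $|X_p|\le k$ for all $p$, and $X_p=X_{p-1}$ unless $p$ lies both in a link of $\mathcal L_1$ and in a link of $\mathcal L_2$. Here $k$ is the constant of Lemma 2.

**Lemma 3.** *For the recurrence of Lemma 2 there is a linked system in which only $c$ depends on $b$, each $c_p$ being zero or an entry of $b$, such that:*

*(a) a run on $\mathbb Z$ yields an exact solution;*

*(b) a solution on $(L+2)H$ consecutive integers yields a run with $L$ terms.*

*Proof.* We let the sequence $X$ sweep back and forth over registers $0,\dots,r$, where $r=2k+3$. Put $R=2r+2$. For $0\le i\le r$, both $X_{jR+i}$ and $X_{jR-1-i}$ are regarded as values of register $i$. Consecutive values of the same register are joined by the links
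$$(jR+i,\ (j+1)R-1-i]\in\mathcal L_1,\qquad (jR-1-i,\ jR+i]\in\mathcal L_2 .$$
Both families are nested. The first misses only the indices $p\equiv0$, and the second only the indices $p\equiv r+1\pmod R$. At these indices, $X_{p-1}$ and $X_p$ belong to the same register, namely $0$ or $r$.

Below we delete some links, but none of registers $0$ and $r$. By (10), a register cannot increase except at a deleted link. By (12), register $0$ is therefore constant, and we normalise it to zero.

Call $(jR,(j+1)R]$ a *trip*. A block will consist of a large fixed number of trips, and $c$ and $\beta$ will vanish except at the ends of blocks. We can produce the following terms on the left of (11).

- For a trip that is neither first nor last in its block, putting $(jR,jR+i]$ into $S$ contributes $X_{jR+i}$. Putting $(jR+i,(j+1)R]$ into $S$ instead contributes $-X_{jR+i}$.
- The whole last trip contributes $-(c_p+\beta_p)$, where $p=(m+1)M$.
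- The whole first trip contributes $c_p+\beta_p$, where $p=mM$.

So one block can impose any linear inequality with bounded integer coefficients on register values read during that block. We use one trip for each unit of each coefficient, and the last trip for the right-hand side.

Two consecutive blocks with common end $p\in J$ and $c_p=0$ can require a register to be at least $\beta_p$ and at most $\beta_p$, respectively. Every block uses exactly one of its first and last trips. Hence $S$ meets every block and $S\ne\mathbb Z$.

Split registers $1,\dots,2k+2$ into two *banks* of $k+1$ registers, and group the blocks into *rounds*. In round $n$, call bank $n\bmod2$ *new* and the other bank *old*. Delete the links of the new bank that cross the start of the round. The blocks of the round impose, in this order:

1. the sum of the new bank is at most $0$;
2. the conditions (9), where $z_{n-1}$ and $z_n$ are the first $k$ registers of the old and the new bank;
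3. the sum of the old bank is at least $0$.

The period $H$ consists of two rounds.

For (a), store $(z_n,-\sum_jz_{n,j})$ in bank $n\bmod2$ during rounds $n$ and $n+1$, and store zero in registers $0$ and $r$. This solution is exact.

For (b), the registers of bank $n\bmod2$ do not increase during rounds $n$ and $n+1$. Their sum is at most $0$ in the first block of round $n$, and at least $0$ in the last block of round $n+1$. So each of them is constant in between. Let $z_n$ consist of the first $k$ of these constants. By item 2, these vectors form a run. The interval contains $L+1$ full periods, which is more than enough for $L$ terms. $\square$

## 5 NETWORKS WITH FOUR NODES

We now build a network $N$ from the linked system of Lemma 3. The bundles $vw$ and $wd$ will enforce (10) for $\mathcal L_1$ and $\mathcal L_2$. Two arcs at $v$ will enforce (11) and (12), and two switches will supply the bits. The remaining arcs force all repairs, except those of the switches, into prescribed periods.

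Associate with index $p$ the periods $I_p=(6p-6,6p]$, and call period $6p-3$ *active*. Put $e(6p-3)=c_p-c_{p-1}$, and put $e(t)=0$ for all other periods.

The sets $\{3i\}$ and the *pairs* $\{3i+1,3i+2\}$ are called *groups*. Each $I_p$ is a union of groups. The *span* of a link $(p,p']$ is $[6p+1,6p'-1]$ for $\mathcal L_1$, and $[6p+2,6p'-2]$ for $\mathcal L_2$.

We first define the *working arcs*. For each of them we also prescribe *nominal* repairs and flows $\hat\theta_{at}$, which consist of perfect cycles.

**Link arcs.** For each link, take a regular arc with slack $\delta$ that has the span as one of its nominal windows. The arc lies in $vw$ for $\mathcal L_1$ and in $wd$ for $\mathcal L_2$. Links of one family that give the same period and phase share an arc, so there are finitely many link arcs.

A period in a window $W$ of such an arc is *admissible* if every span of the same family that contains the period also contains $W$. For $\mathcal L_1$ we require in addition that the period is active. The nominal shortfall is spread evenly over the admissible periods of $W$.

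Admissible periods exist. For $\mathcal L_2$, the maximal spans among those not containing $W$ are pairwise non-adjacent, so they cannot cover the interval $W$. For $\mathcal L_1$, every window has the form $[6q+1,6q'-1]$, and the same argument applies to $(q,q']$ and the links.

**Absorbers.** Take regular arcs $\alpha$ in $ov$ with period $6M$, and $\alpha'$ in $vd$ with period $6H$. Both have slack $\delta$ and are nominally repaired in period 1. In each window, the nominal shortfall of $\alpha$ is spread evenly over the periods in $\bigcup_{p\in S}I_p$. That of $\alpha'$ is spread evenly over the periods outside this set.

Let $Q$ be a common multiple of $6H$ and the periods of the link arcs.

**Order arcs.** Take regular arcs $\pi_0$ in $vd$ and $\pi_1,\pi_2$ in $wd$, with period 3 and slack $2^Q\Gamma$. Arc $\pi_i$ is nominally repaired in the periods $t\equiv i\pmod 3$. In a window $\{t,t+1\}$, the nominal shortfall in period $t$ is $\Gamma_t=2^{t\bmod Q}\,\Gamma$, and the rest falls in period $t+1$.

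**Switches.** Take two switches in $vd$, of sizes $\omega$ and $\omega+1$. Nominally they are repaired at the multiples of 3 and otherwise carry $3/2$ times their size. There is one exception. For $p\in J$, the larger switch carries $(2,0,2,0,2)$ times its size in $[6p-2,6p+2]$, with repairs at $6p\pm1$.

All nominal flows defined so far are $Q$-periodic. Let $a_1,\dots,a_m$ be the regular working arcs. Choose numbers

$$1\ll\delta\ll\omega\ll\Gamma\ll u_{a_1}\ll\dots\ll u_{a_m}\ll D_0\ll\dots\ll D_{Q-1}\ll U,\tag{13}$$

each exceeding its predecessor by a sufficiently large factor. This factor depends only on $Q$, $m$, $k$ and a bound on the $|c_p|$. It is therefore the same for all $(\mu,\varepsilon)$.

**Feeders and clock arcs.** Let $\rho_w(t)$ be the nominal outflow minus inflow of the working arcs at $w$. Let $\rho_v(t)$ be the same quantity at $v$, plus $e(t)$. For $\nu\in\{v,w\}$ and $j\in\mathbb Z_Q$, put
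$$\kappa^\nu_j=\rho_\nu(j)-\frac1{Q-1}\sum_{i\in\mathbb Z_Q}\rho_\nu(i),\qquad\text{so that}\qquad\sum_{j\not\equiv t}\kappa^\nu_j=-\rho_\nu(t).$$
For each *label* $j\in\mathbb Z_Q$, take three rigid *clock arcs* with period $Q$, nominally repaired in the periods $t\equiv j$. Their capacities are
$$U+D_j\ \text{ in }vw,\qquad U+D_j+\kappa^w_j\ \text{ in }wd,\qquad U-D_j+\kappa^v_j\ \text{ in }vd .$$
Finally, take $Q+1$ rigid *feeders* in $ov$, with period $Q+1$, capacity $2(Q-1)U/Q$ and distinct nominal phases. Together they nominally carry $2(Q-1)U$ in every period.

This defines $N$, whose initial inventories do not affect $\lambda(N)$. Its digraph $G$ does not depend on $(\mu,\varepsilon)$.

The nominal flows are conserved at $w$. At $v$, the nominal inflow exceeds the nominal outflow by $e(t)$. Since $e$ has mean zero, the rates form a flow of value $\Lambda=2(Q-1)U+\lambda_\alpha$, and Lemma 1 applies.

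For a set $E$ of periods, let $\operatorname{dev}_a(E)=\sum_{t\in E}(\theta_{at}-\hat\theta_{at})$. We use the same notation for the sum over a bundle, and write $\operatorname{dev}_{\rm sw}$ for the sum over the two switches. Flow conservation then reads

$$\operatorname{dev}_{vw}(t)=\operatorname{dev}_{wd}(t),\qquad \operatorname{dev}_{vw}(t)+\operatorname{dev}_{vd}(t)=\operatorname{dev}_{ov}(t)+e(t).\tag{14}$$

**Definition 3.** A schedule is *synchronised* on an interval if the following hold there:

1. the feeders together carry $2(Q-1)U$ in every period;
2. the clock arcs and the regular working arcs are repaired exactly in their nominal repair periods;
3. the cycles of $\alpha$ are perfect.

**Observation 3.** *Let a regular arc $a$ have its nominal repairs. If each of its windows either is contained in $E$ or has no nominal shortfall in $E$, then $\operatorname{dev}_a(E)\le0$.*

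Indeed, windows of the first kind are limited by $C_a$, and those of the second kind by $u_a$. The next two lemmas translate between schedules and solutions of the linked system.

**Lemma 4.** *An exact solution yields a perfect synchronised schedule.*

*Proof.* We modify the nominal flows. Put $\xi_p=X_p-X_{p-1}$. For each $p$ with $\xi_p\ne0$ and each of the two families, take the smallest link containing $p$. Add $\xi_p$ to the flow of its link arc in period $6p-3$. This period is admissible for the span of that link.

The changes within a window sum to zero, because $\xi$ sums to zero over the link and over each of its maximal proper sublinks. The first equation in (14) now holds.

Whenever $\beta_p=1$, let the two switches exchange their patterns in $[6p-2,6p+2]$. Then $\operatorname{dev}_{\rm sw}(I_p)=\beta_{p-1}-\beta_p$. For a group $E$, put
$$\zeta(E)=\operatorname{dev}_{vw}(E)+\operatorname{dev}_{\rm sw}(E)-\sum_{t\in E}e(t).$$
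The sum of $\zeta$ over the groups in $I_p$ is $Y_p-Y_{p-1}$.

In the last period of each group $E\subseteq I_p$, add $\zeta(E)$ to the flow of $\alpha$ if $p\in S$, and subtract it from the flow of $\alpha'$ otherwise. Neither absorber is repaired in that period. Next, in each block choose one $p\in S$, and subtract the nonnegative left-hand side of (11) from the flows of both absorbers in period $6p-3$.

The changes in each window of $\alpha$ now sum to zero. Those in a window of $\alpha'$ sum to $Y_{nH}-Y_{(n+1)H}=0$. The second equation in (14) holds when summed over any group. To make it hold in every period, shift flow of $\pi_0$ between the two periods of each pair.

All changes on regular arcs are bounded independently of the numbers in (13). Their flows are increased only where the nominal shortfall is at least $\delta/Q$. Hence (3) holds, and all cycles remain perfect. $\square$

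**Lemma 5.** *A schedule that is synchronised on an interval yields a solution of the linked system on the indices $p$ for which $I_p$ lies in the interval, at least $2Q$ periods from its ends.*

*Proof.* We first determine the behaviour of the switches. Let $E$ be a group. By Observation 3, the clock arcs and $\pi_0$ have nonpositive deviation on $E$. Each link arc and $\alpha'$ has deviation at most $\delta$, and $\operatorname{dev}_\alpha(E)\ge-\delta$. So (13) and (14) give

$$\operatorname{dev}_{\rm sw}(E)\ge-\omega/10.\tag{15}$$

Measure the flow of each switch in multiples of its size. In two consecutive periods a switch carries at most 3, and at most 2 if one of them is a repair. In five consecutive periods it carries at most 6. It carries more than 5 only if its repairs are exactly the third period (the *long* pattern), or exactly the second and fourth periods (the *short* pattern).

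By (15), each switch carries at least 5.7 in $[6p-2,6p+2]$ for $p\in J$, so it follows one of these two patterns there. It carries at least 2.9 in every other pair.

Consider a multiple of 3 outside these five-period intervals. Immediately before it, and immediately after it, each switch carries at least 1.7 without an intervening repair. Since $3.4>3$, both switches are repaired in that period.

For $p\in J$, two long patterns would violate (15) on $\{6p\}$, and two short patterns would violate it on the adjacent pairs. So the switches follow different patterns. Put $\beta_p=1$ if the larger switch follows the long pattern, and $\beta_p=0$ otherwise. In $[6p-2,6p]$ the long and short patterns carry at most 3 and 4. In $[6p+1,6p+2]$ they carry at most 3 and 2. The sizes differ by one, so for all $p$,
$$\operatorname{dev}_{\rm sw}(I_p)\le\beta_{p-1}-\beta_p .$$

Define $X$ by $X_p-X_{p-1}=\operatorname{dev}_{vw}(I_p)$. By (14) and the bounds above,

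$$Y_p-Y_{p-1}\ge\operatorname{dev}_\alpha(I_p)-\operatorname{dev}_{\alpha'}(I_p).\tag{16}$$

Sum (16) over the indices of $S$ in one block. The corresponding periods contain all the nominal shortfall of $\alpha$ in that block, and the cycles of $\alpha$ are perfect, so its deviation is nonnegative. They contain no nominal shortfall of $\alpha'$, so its deviation is nonpositive. This proves (11).

Now sum (16) over $(nH,(n+1)H]$. The corresponding periods consist of repairs and whole windows of both absorbers. So $\alpha$ has deviation zero and $\alpha'$ has nonpositive deviation. This proves (12).

Finally, let $E$ be the span of a link $(p,p']$. If the link is in $\mathcal L_1$, then Observation 3 applies to all arcs of $vw$, by the definition of admissible periods. If it is in $\mathcal L_2$, then the observation applies to all arcs of $wd$. Here we also use that $E$ is a union of sets $\{3i+2,3i+3,3i+4\}$, and that each window of $\pi_1$ or $\pi_2$ lies inside such a set.

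In both cases $\operatorname{dev}_{vw}(E)\le0$, by (14). The other periods $t$ of $(6p,6p']$ are not active, so $\operatorname{dev}_{vw}(t)\le0$ for each of them. Hence $X_{p'}\le X_p$, which is (10). $\square$

It remains to show that schedules with the largest conceivable throughput are synchronised. In the long run the initial inventories are irrelevant, so the network must establish the order of its repairs by itself.

**Lemma 6.** *After a translation and possibly a reversal of time, every perfect schedule of $N$ is synchronised on $\mathbb Z$.*

*Proof.* Both operations preserve perfect schedules. By Observation 2, every regular arc is repaired periodically, and every rigid arc is full whenever it is not under repair.

Let $n_{ov}(t)$ count the feeders under repair in period $t$, and let $n_{vw}(t),n_{wd}(t),n_{vd}(t)$ count the clock arcs under repair. In each conservation equation, the terms involving $U$ sum to an integer multiple of $U/Q$. By (13), the other terms total less than $U/Q$ in absolute value. Hence $n_{vw}=n_{wd}$ and
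$$\frac{2(Q-1)}Q\bigl(Q+1-n_{ov}(t)\bigr)=2Q-n_{vw}(t)-n_{vd}(t).$$
The left side has period $Q+1$ and the right side has period $Q$, so both are constant. Averaging gives $n_{ov}=1$ and $n_{vw}+n_{vd}=2$.

The terms involving $D_{Q-1},\dots,D_0$ must now cancel in turn at both nodes. So the three clock arcs of each label are repaired together. Consequently, exactly one label $\ell(t)\in\mathbb Z_Q$ is under repair in period $t$.

For the rest of this proof, measure deviations in period $t$ against the nominal flows of period $\ell(t)$. The clock arcs and the feeders then contribute nothing, and (14) holds with $e(\ell(t))$ in place of $e(t)$.

We claim that a regular working arc $a$ is repaired in period $t$ if and only if it is nominally repaired in period $\ell(t)$. Otherwise, take a counterexample with $u_a$ as large as possible. Its deviation has absolute value at least $u_a-2^Q\Gamma$. Larger working arcs deviate by at most their slack, and smaller ones by at most their capacity. By (13), this contradicts (14).

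Applied to the order arcs, the claim shows that $\ell$ induces a permutation of the residues modulo 3. Every such permutation has the form $t\mapsto\pm t+\text{constant}$. We may therefore assume $\ell(t)\equiv t\pmod3$.

Write $i,i',i''$ for the labels of periods $t,t+1,t+2$. Over any three periods, the terms in (14) that do not come from order arcs total less than $\Gamma$ in absolute value.

- If $t\equiv1\pmod 3$, the deviation of $\pi_0$ on $\{t,t+1\}$ is $\Gamma_i-\Gamma_{i'-1}$. This is a multiple of $\Gamma$, so it vanishes by conservation at $v$. Hence $i'=i+1$.
- If $t\equiv2\pmod 3$, the total deviation of $\pi_1$ and $\pi_2$ on $\{t,t+1,t+2\}$ is $\Gamma_i+\Gamma_{i'}-\Gamma_{i'-1}-\Gamma_{i''-1}$. It vanishes by conservation at $w$. Uniqueness of binary expansions gives $\{i,i'\}=\{i'-1,i''-1\}$, so $i'=i+1$ and $i''=i'+1$.

Thus $\ell(t+1)=\ell(t)+1$ for all $t$. A further translation gives $\ell(t)\equiv t\pmod Q$. $\square$

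For a finite horizon $T$ divisible by $Q$, we modify $N$ to a network $N_T$ with the same digraph. Each feeder receives $u=2(Q-1)U/(Q+1)$ and $C=\sigma=uT$. A clock arc $a$ with label $j$ receives $\sigma_a=((j-1)\bmod Q)\,u_a$. We put $\sigma_\alpha=0$, and $\sigma_a=C_a$ for the other working arcs. Lemma 5 also holds for $N_T$, because it uses only the total flow of the feeders.

**Lemma 7.** *If the linked system has an exact solution, then $f(N_T,T)\ge\Lambda T$. Conversely, every schedule of $N_T$ with value at least $\Lambda T$ is synchronised on $[t_0,T-t_0]$, where $t_0$ is an absolute constant.*

*Proof.* For the first statement, restrict the schedule of Lemma 4 to $[T]$, and let the modified feeders run at full capacity throughout.

For the converse, the feeders carry at most $2(Q-1)UT$. If $\alpha$ is first repaired in period $t_1$, then it carries at most $\lambda_\alpha(T+1-t_1)$. So the feeders are always full, $t_1=1$, and the cycles of $\alpha$ are perfect, the last one ending in period $T+1$.

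Let $\eta$ be the sum of the capacities of all working arcs and of the numbers $|u_a-U|$ for all clock arcs. By (13), $U$ is much larger than $Q\eta$. We show by induction on $t\le T-1$ that the two clock arcs with label $t$ leaving $v$ are repaired in period $t$. Whenever this holds, the other clock arcs leaving $v$ are within $\eta$ of full capacity, because at least $2(Q-1)U$ enters $v$. In particular, they are not repaired.

Assume the statement for all periods before $t$. At the start of period $t$, the two arcs with label $t$ then have inventory at most $Q\eta$. The two arcs with label $t+1$ have inventory at most $u_a+Q\eta$.

In period $t$, the clock arcs leaving $v$ with labels other than $t$ must therefore be within $(2Q+1)\eta$ of full capacity. So the arcs with label $t+1$ are left with inventory at most $(3Q+1)\eta$. If an arc with label $t$ were not repaired in period $t$, at most $(2Q-3)U+O(Q\eta)$ could leave $v$ in period $t+1$. This is too little, which completes the induction.

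It follows that at least $(Q-1)U-2\eta$ enters $w$ in every period $t\le T-1$. The same induction, with one arc per label, shows that the clock arcs in $wd$ have their nominal repairs up to period $T-2$.

Next consider the regular working arcs leaving $v$, in order of decreasing capacity. Suppose that those larger than $a$ have their nominal repairs on an interval within $[T-2]$. In each period of this interval their deviations are at most their slacks. Clock arcs have nonpositive deviation, and smaller working arcs deviate by at most their capacities.

By (13) and (14), $\theta_{at}>u_a/2$ whenever $t$ is not a nominal repair period of $a$. So $a$ has no other repairs. Moreover, two consecutive nominal windows together carry more than $C_a$, so $a$ is repaired between them. Thus $a$ has its nominal repairs, except possibly within $Q$ periods of the ends of the interval.

Once all arcs leaving $v$ have been treated, (14) gives
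$$\operatorname{dev}_{wd}(t)=\operatorname{dev}_\alpha(t)+e(t)-\operatorname{dev}_{vd}(t)\ge-2^{Q+1}\Gamma .$$
The same argument now applies to the working arcs in $wd$. We can take $t_0=(m+1)Q$. $\square$

*Proof of Theorem 1.* (b) Given a Turing machine, apply Lemma 2(a) and Lemma 3, and construct $N$. If the machine is immortal, then Lemmas 3(a), 4 and 1 give $\lambda(N)=\Lambda$.

Conversely, if $\lambda(N)\ge\Lambda$, then Lemmas 1, 6 and 5 give a solution of the linked system on $\mathbb Z$. By Lemma 3(b) there are arbitrarily long runs, so the machine is immortal. The claim follows from Theorem 4.

(a) The problem is in NEXP, since one can guess the repairs and then solve a linear program of exponential size.

For hardness, apply Lemma 2(b), and let $T$ be the least multiple of $Q$ exceeding $6(L+3)H+2t_0+4Q$. The data of $N_T$ and the threshold $\Lambda T$ can be computed in polynomial time. If the input string is in the language, then $f(N_T,T)\ge\Lambda T$ by Lemmas 3(a) and 7. Conversely, if $f(N_T,T)\ge\Lambda T$, then Lemmas 7, 5 and 3(b) give a run with $L$ terms, so the string is in the language.

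(c) Fix a repair plan that is eventually periodic with period $P$. The constraints on the flows are then linear. Averaging translates of a schedule by multiples of $P$, and passing to a limit, shows that the best average throughput of the plan is attained by $P$-periodic flows. It can therefore be computed by linear programming.

Suppose that every network with digraph $G$ had an optimal schedule with eventually periodic repairs. Enumerating periodic plans would then confirm $\lambda(N)\ge K$ whenever it is true. By Observation 1, searching for $T$ with $g(T)<KT$ confirms $\lambda(N)<K$ whenever that is true. Running both searches would decide the long-run problem, contrary to (b). $\square$

## 6 CONCLUSIONS

We have classified the network maintenance problem with uncapacitated repair by the number of nodes, for one commodity, continuous flows, parallel arcs, unlimited maintenance resources and binary encoded data.

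| Nodes | Finite horizon problem | Long-run problem | Eventually periodic optimum |
|---|---|---|---|
| 2 | polynomial (Charkhgard et al., 2019) | polynomial | always |
| 3 | PSPACE-complete | PSPACE-complete | always |
| 4 or more | NEXP-complete | undecidable | not always |

The last row already holds for one fixed series-parallel digraph. It concerns exact optimisation: by (8), $\lambda(N)$ can be computed to any prescribed accuracy, and periodic schedules come arbitrarily close to it. Continuous flows are essential. If data and flows are required to be integral, the state space argument of Section 3 places both problems in PSPACE for all networks.

Our digraph has a very large number of parallel arcs, and it would be interesting to know how few suffice. Another open case is a chain of three or more bundles, which models a railway line with several multi-track sections. We also do not know the best approximation ratio that can be achieved in polynomial time.
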